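# On the Ride-Through Limit of Grid-Forming Converters under DC-side Current Limitation: Local Control within a Constant Factor of the Optimum in Lossless Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which load steps grid-forming converters (GFCs) with current-limited dc sources can ride through under any control, when bus frequencies may differ by at most $\Omega$. The model has a lossless network with linear power flow, nonlinear dc links, and no ac current limit. First, we derive an explicit necessary condition, valid even for centralized control. Next, we show that it is sufficient up to a factor of 40 in the size of the step, for every network and every mix of converters. The factor is achieved by an ideal relay law that uses no communication and no network data. The converters share only the event time and three design constants. The law respects the same bound $\Omega$ if the synchronous generators (SGs) stay at nominal frequency. If the SGs deviate by at most $\Omega_g$ during the transient, the GFCs deviate by at most $\Omega+4\Omega_g$. For small steps, zero headroom and a common dc-link time constant, the limit is found exactly. Finally, we show that droop and matching controls with fixed gains achieve no constant factor.

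## I. Introduction

A GFC picks up its share of a load step before any controller can react. If its dc source is current-limited, the excess comes from the dc-link capacitor. The dc voltage falls, the source delivers less power, and the deficit grows. The converter can escape only by retarding its angle, which passes the overload to its neighbors. It cannot do so arbitrarily fast, because a grid-forming unit must keep its frequency close to that of the grid.

Two studies motivate this work. Tayyebi et al. [1] observed that droop, virtual synchronous machine (VSM) and virtual oscillator controls can lose the dc link in this way, while matching control [2] survives. Samanta and Chaudhuri [3], [4] named these groups class-A and class-B. They found the region of attraction of the class-A dc link. They also proved stability results for class-B in a reduced model that equates all frequencies and drops the capacitor. That model does not describe how an overload travels through a network.

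Later work has improved particular controllers. Feedback from both ports is combined in [5], [6]. The sliding mode design of [7] handles dc and ac limits using frequency information from neighboring GFCs. Power-limiting droop [8] is proved to converge on linear networks in [9], without dc-link dynamics. Barrier functions protect the dc link of a single unit in [10], provided their optimization problem remains feasible. In other network models, decentralized control is known to reach optimal equilibria [11] or full capacity margins [12]. We know of no result that identifies the disturbances a network of dc links can survive under the best possible control, or that compares a local controller with that benchmark.

This paper has three objectives, all within the model of Section II:

1. to determine, up to an absolute constant, the set of load steps that some control can survive;
2. to attain that set, up to the same constant, without communication or network data;
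3. to show that class-A and class-B controls with fixed gains do not attain it up to any constant.

Several ideas are borrowed. Lowering frequency to shed an overload is the idea of [8]. Exponential weighting is standard for null controllable regions [13]. Lemma III.2 is a continuous-time form of the least action principle for sandpiles [14]. The division into geometric time scales follows the pattern of real interpolation [15].

## II. Reduced-Order Model and the Ride-Through Problem

### A. Network and SGs

After Kron reduction, the buses form a connected graph on $\mathcal N=\mathcal C\cup\mathcal G$. Here $\mathcal C$ holds the GFCs, $\mathcal G\neq\emptyset$ holds the SGs, and the susceptances are $b_{il}=b_{li}\ge0$. Define $L:\mathbb R^{\mathcal N}\to\mathbb R^{\mathcal C}$ by

$$(L\xi)_i=\sum_{l\in\mathcal N}b_{il}(\xi_i-\xi_l).$$

Then $L\mathbf 1=0$, and $\beta:=L\mathbf 1_{\mathcal C}$ has entries $\beta_i=\sum_{j\in\mathcal G}b_{ij}$. Vector inequalities are componentwise, and $y_\pm=\max\{\pm y,0\}$.

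We use the standard *maximum principle*. The block $L_{\mathcal{CC}}$ is positive definite, so $L\xi=f$ has a unique solution with given values on $\mathcal G$. If $f\ge0$, that solution attains its minimum on $\mathcal G$.

Let $u_l$ be the drop of frequency below nominal at bus $l$, in rad/s, and let $z=\int_0^tu$. At $t=0$ a load step adds $w\in\mathbb R^{\mathcal C}_{\ge0}$ to the GFC buses. The increase of GFC output over its initial value $P^0$ is

$$q=P-P^0=w-Lz.\tag{1}$$

No particular SG model is imposed. The SGs, and the load at their buses, enter only through the signals $u_j$, $j\in\mathcal G$.

### B. DC Link

As in [3], each GFC obeys

$$C_i\dot v_i=-G_iv_i+I_i-P_i/v_i,\qquad I_i\le I_i^{\max}.$$

The voltage starts at $v_i^*$ and must remain in $[v_i^{\min},v_i^*]$, where $0<v_i^{\min}<v_i^*$. The power available at voltage $v$ is $p_i(v)=vI_i^{\max}-G_iv^2$. Define:

- the headroom $h_i=p_i(v_i^*)-P_i^0\ge0$;
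- the energy drawn from the capacitor, $x_i=\frac12C_i(v_i^{*2}-v_i^2)$, with allowed range $[0,X_i]$;
- the resulting loss of source power, $\ell_i(x_i)=p_i(v_i^*)-p_i(v_i)$.

Since $\ell_i'=(I_i^{\max}/v_i-2G_i)/C_i$, each $\ell_i$ is convex, and $\ell_i(0)=0$. Put

$$a_0=\min_i\ell_i'(0),\qquad a=\max_i\ell_i'(X_i).$$

We assume $a_0>0$, which is the typical case identified in [3]. Thus $1/a_0$ is the longest dc-link time constant. The dc dynamics become

$$\dot x_i\ge y_i:=q_i-h_i+\ell_i(x_i),\qquad x(0)=0,\tag{2}$$

with equality when the source is saturated.

Our controllers use the high-gain limit of the source law in [3]. The source saturates below $v_i^*$, and otherwise holds $v_i^*$ if it can:

$$\dot x_i=y_i\ \text{ if }x_i>0,\qquad \dot x_i=(y_i)_+\ \text{ if }x_i=0.\tag{3}$$

To define solutions globally, we extend $\ell_i$ as a constant beyond $X_i$, so that it is $a$-Lipschitz. At its switching point a relay may take any value between its two levels. Solutions of the resulting differential inclusions exist [16], and our results hold for every solution. Differential relations hold almost everywhere.

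### C. Ride-Through Set and Index

A step $w$ belongs to the *ride-through set* $\mathcal R(\Omega)$ if there are a locally bounded measurable $u$ and a solution of (1), (2) such that, for all $t\ge0$,

$$0\le x\le X,\qquad \max_{l\in\mathcal N}u_l-\min_{l\in\mathcal N}u_l\le\Omega.$$

This benchmark is generous. The control may know $w$ and the network, and it may even choose the SG frequencies. Let $\Omega^*(w)=\inf\{\Omega:w\in\mathcal R(\Omega)\}$.

For $f\in\mathbb R^{\mathcal C}$, the least angle shift that unloads $f$ is the value of a linear program:

$$\delta(f)=\min\{\max_l\zeta_l:\ \zeta\in\mathbb R^{\mathcal N}_{\ge0},\ L\zeta\ge f\}.$$

It is monotone and positively homogeneous in $f$.

The overload that a dc link can carry on the time scale $1/s$ is measured by the convex conjugate

$$A_i(s)=\max_{0\le x\le X_i}\{sx-\ell_i(x)\}.$$

This function is nondecreasing, vanishes for $s\le a_0$, and tends to infinity with $s$. The *ride-through index* is

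$$\Lambda(w)=\sup_{s>0}\ s\,\delta\big(w-h-A(s)\big).\tag{4}$$

## III. Ride-Through Analysis in Presence of dc-side Current Limits

We establish, in order, a limit on every control, a local law that nearly attains it, a sharper result for moderate steps, and a failure condition for fixed-gain controls.

### A. A Limit on Every Control

**Theorem III.1.** *If $w\in\mathcal R(\Omega)$, then $\Lambda(w)\le\Omega$.*

*Proof.* Subtracting $\min_lu_l(t)$ from all components of $u$ leaves $q$ unchanged. So we may assume $0\le z\le\Omega t$.

Fix $s>0$. Since $x$ is bounded and $x(0)=0$, we have $\int_0^\infty e^{-st}\dot x\,dt=s\int_0^\infty e^{-st}x\,dt$. Hence (2) gives

$$s\int_0^\infty e^{-st}(w-h-Lz)\,dt\le s\int_0^\infty e^{-st}\big(sx-\ell(x)\big)\,dt\le A(s).$$

The vector $\zeta=s\int_0^\infty e^{-st}z\,dt$ therefore satisfies $L\zeta\ge w-h-A(s)$ and $0\le\zeta\le\Omega/s$. ∎

### B. A Local Law within a Constant Factor

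In Sections III.B and III.C, fix $\Omega>0$ and $\Omega_g\ge0$, set $\Omega'=\Omega+4\Omega_g$, and assume

$$|u_j(t)|\le\Omega_g\quad\text{for all }j\in\mathcal G,\ 0\le t\le1/a_0.\tag{5}$$

We begin with three lemmas.

**Lemma III.2.** *Let $\zeta:[0,T]\to\mathbb R^{\mathcal N}$ be absolutely continuous, with $\zeta(0)\ge0$ and $\zeta_j(t)\ge0$ for $j\in\mathcal G$. Suppose that, for $i\in\mathcal C$, $\dot\zeta_i<0$ implies $(L\zeta)_i\ge0$. Then $\zeta\ge0$ on $[0,T]$. In particular, $\zeta_i(T)\le0$ implies $(L\zeta(T))_i\le0$.*

*Proof.* Let $L\eta=\mathbf 1$ with $\eta=0$ on $\mathcal G$, so that $\eta\ge0$. For $\varepsilon>0$ put $m(t)=\min_l(\zeta_l+\varepsilon\eta_l)$.

If $m(t)<0$, a minimizing index $i$ lies in $\mathcal C$ and satisfies $(L\zeta)_i+\varepsilon\le0$. At almost every such time, $\dot m=\dot\zeta_i\ge0$. Since $m(0)\ge0$, the function $m$ never becomes negative. Now let $\varepsilon\to0$.

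For the last claim, $\zeta_i(T)\le0$ makes $i$ a minimizer of $\zeta(T)$. ∎

**Lemma III.3.** *On a time interval, let $u_i=\Omega'\operatorname{sgn}(q_i-r_i)$ for $i\in\mathcal C$, with $q=r$ initially. Suppose $\dot r=-L\varphi$, where $\varphi=u$ on $\mathcal G$ and $|\varphi_i|\le\Omega'$ on $\mathcal C$. Then $q=r$ and $u=\varphi$ on the interval.*

*Proof.* Let $e$ be the integral of $u-\varphi$ from the start of the interval. Then $e=0$ on $\mathcal G$ and $q-r=-Le$. The function $V=\frac12e_{\mathcal C}^{\top}L_{\mathcal{CC}}e_{\mathcal C}$ starts at zero and satisfies

$$\dot V=-\sum_{i\in\mathcal C}(q_i-r_i)(u_i-\varphi_i)\le0.$$

Hence $e=0$. ∎

**Lemma III.4.** *For $t\ge t'$, suppose that (3) holds, that $u_l\le\Omega'$ at every bus, and that $u_i=\Omega'$ whenever $y_i>0$. Then $y_i(t)_+\le y_i(t')_+\,e^{a(t-t')}$.*

*Proof.* While $y_i>0$, the component $u_i$ is maximal, so $\dot q_i=-(Lu)_i\le0$. Also $\dot x_i=y_i$. Hence $\dot y_i\le ay_i$. ∎

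**The shed-and-repay law.** The law works in rounds of growing length. In each round a GFC first sheds load down to a cap. It then repays the energy it borrowed in the previous round, together with the source losses that the borrowing caused.

Choose $0<T_0<1/(40a_0)$ and set

$$T_k=4^kT_0,\qquad s_k=\frac1{40T_k},\qquad c^k=\frac{h+A(s_k)}4.$$

Let $N\ge1$ be the first index with $s_N\le a_0$. The caps $c^k$ are nonincreasing in $k$, and $c^N=h/4$. Round $k=0,\dots,N$ occupies $[t_k,t_{k+1}]$, where $t_0=0$ and $t_{k+1}=t_k+7T_k$.

*Shedding slot* $J_k=[t_k,t_k+T_k]$. Apply $u_i=\Omega'$ if $q_i>c_i^k$, and $u_i=0$ if $q_i<c_i^k$. Record

$$f_i^k=q_i(t_k+T_k),\qquad F_i^k=\max_{t\in J_k}\big(\min\{q_i(t),c_i^k\}\big)_+.$$

*Repayment slot* $[t_k+T_k,t_{k+1}]$. Apply $u_i=\Omega'\operatorname{sgn}(q_i-r_i)$ with

$$r(t)=f^k+g\Big(\frac{t-t_k}{T_k}\Big)(F^k-F^{k-1}),\qquad g(\tau)=(3-|\tau-4|)_+,\tag{6}$$

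where $F^{-1}:=F^0$.

*After* $t_{N+1}$. Apply any primary control with $u_i\le\Omega'$, overridden by $u_i=\Omega'$ whenever $y_i>0$.

Each GFC uses only its own measurements and ratings, the event time, and the constants $T_0,N,\Omega'$. Since $c^0\to\infty$ as $T_0\to0$, any prior bound on the step allows a choice of $T_0$ with $w\le c^0$.

**Theorem III.5.** *Assume (3), (5), $w\le c^0$ and $\Lambda(40w)\le\Omega$. Under the shed-and-repay law:*

1. *$t_{N+1}<1/a_0$, and on $[0,t_{N+1}]$ we have $0\le x\le X$ and $|u_i|\le\Omega+4\Omega_g$.*
2. *Every dc voltage equals $v_i^*$ at $t_{N+1}$. It stays there as long as $u_j\le\Omega'$ at all SGs.*
3. *If $\Omega_g=0$, bus frequencies differ by at most $\Omega$ on $[0,t_{N+1}]$.*

*Proof.* Since $s_{N-1}>a_0$, we have $T_N<1/(10a_0)$ and $t_{N+1}<\frac{28}3T_N<1/a_0$. So (5) applies in every round. By monotonicity and homogeneity of $\delta$,

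$$\delta(w-c^k)\le\tfrac1{40}\,\delta\big(40w-h-A(s_k)\big)\le\Omega T_k.\tag{7}$$

Steps 1 and 2 prove by induction on $k$ that $f^k\le c^k$, and that $q=r$ in repayment slot $k$. Assume both claims for all earlier rounds.

*Step 1: shedding ends on time.* Let $\hat z(t)$ be the integral of $u$ over the shedding slots up to time $t$, and let $\sigma(t)$ be their total length. Since $g(1)=g(7)=0$, each earlier repayment slot returns $q$ to its starting value. Hence on $J_0\cup\dots\cup J_k$,

$$q=w-L\hat z,\qquad\sigma\le\tfrac43T_k.$$

By (7), choose $\zeta^k$ with $0\le\zeta^k\le\Omega T_k$ and $L\zeta^k\ge w-c^k$. On $[0,t_k+T_k]$ put

$$\zeta=\zeta^k-\hat z+\Omega_g\sigma\mathbf 1.$$

Then $\zeta\ge0$ on $\mathcal G$, and $L\zeta\ge q-c^k$ in the shedding slots. If $\dot\zeta_i<0$, then $u_i>0$ in some slot $J_m$ with $m\le k$. This forces $q_i\ge c_i^m\ge c_i^k$. Lemma III.2 therefore gives

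$$0\le\hat z_i\le(\Omega+\tfrac43\Omega_g)T_k,\qquad i\in\mathcal C.\tag{8}$$

While $q_i>c_i^k$ in $J_k$, the component $u_i$ is maximal, so $q_i$ is nonincreasing. In particular, $q_i$ cannot cross its cap from below.

Suppose $f_i^k>c_i^k$. Then $u_i=\Omega'$ throughout $J_k$, so $\zeta_i(t_k+T_k)\le0$. Lemma III.2 gives $f_i^k-c_i^k\le(L\zeta)_i\le0$, a contradiction. Thus $f^k\le c^k$.

*Step 2: repayment is feasible.* In the slots $J_0,\dots,J_k$, the inequality $q_i<c_i^k$ implies $u_i=0$, and hence

$$\dot q_i=\sum_lb_{il}u_l\ge-\beta_i\Omega_g.$$

So across these slots, $\min\{q_i,c_i^k\}$ decreases at rate at most $\beta_i\Omega_g$. It starts nonnegative and ends at $f_i^k$. It follows that

$$0\le F^k-f^k\le\tfrac43\Omega_gT_k\,\beta.$$

Since $\beta=L\mathbf 1_{\mathcal C}$, the maximum principle gives $F^k-f^k=L\eta^k$, with $\eta^k=0$ on $\mathcal G$ and $0\le\eta^k\le\frac43\Omega_gT_k$.

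Set $\xi=0$ if $k=0$, and otherwise

$$\xi=\int_{J_k}u\,dt-\eta^k+\eta^{k-1}.$$

Then $F^k-F^{k-1}=-L\xi$. By (8), $|\xi_i|\le(\Omega+\frac53\Omega_g)T_k$ on $\mathcal C$. By (5), $|\xi_j|\le\Omega_gT_k$ on $\mathcal G$.

Put $\varphi=g'\xi/T_k+\psi$, where $L\psi=0$ and $\psi=u-g'\xi/T_k$ on $\mathcal G$. Since $|g'|\le1$, the maximum principle gives $|\psi|\le2\Omega_g$. Therefore $\dot r=-L\varphi$, $\varphi=u$ on $\mathcal G$, and $|\varphi_i|\le\Omega'$. Lemma III.3 gives $q=r$, which completes the induction.

If $\Omega_g=0$, then $0\le u\le\Omega$ in the shedding slots. In the repayment slots, $u=g'\xi/T_k$ with $0\le\xi\le\Omega T_k$. This proves claim 3.

*Step 3: an envelope for the overload.* Define

$$\mu(\tau)=\mathbf 1_{[0,11]}(\tau)+g(\tau)-g\Big(\frac{\tau-7}4\Big),\qquad\mu_k(t)=\mu\Big(\frac{t-t_k}{T_k}\Big).$$

The function $\mu$ is supported on $[0,35]$, so $\mu_k$ vanishes outside rounds $k$ and $k+1$. We claim that $q\le\sum_{k=0}^N\mu_kF^k$ on $[0,t_{N+1}]$.

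- In $J_k$ with $k\ge1$, the right side is $F^k+F^{k-1}$. If $q_i\le c_i^k$, then $q_i\le F_i^k$. Otherwise Step 1 gives $q_i\le f_i^{k-1}\le F_i^{k-1}$.
- In repayment slot $k\ge1$, the right side is $(1+g)F^k-gF^{k-1}$. This is at least $r$, by (6).
- In round 0, the condition $w\le c^0$ gives $q\le F^0$, and $\mu_0\ge1$.

Write $F^k=\min\{F^k,h/4\}+B^k$. Then $0\le B^k\le A(s_k)/4$ and $B^N=0$. At any time, the positive coefficients $\mu_k$ sum to at most 4. Hence

$$q-h\le\sum_{k=0}^{N-1}\mu_kB^k.\tag{9}$$

*Step 4: the dc links recover.* The function $\mu$ is nonnegative on $[0,11]$, with area 20. On $[11,35]$ it is a negative triangle of area 36, centered at 23. Jensen's inequality gives

$$\int_0^{35}e^{-\tau/40}\mu(\tau)\,d\tau\le20-36e^{-23/40}<0.$$

Define $\chi(\tau)=0$ for $\tau\le0$, and otherwise

$$\chi(\tau)=\Big(\int_0^\tau e^{(\tau-\tau')/40}\mu(\tau')\,d\tau'\Big)_+.$$

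Then $\chi$ returns to zero at some point of $(11,35)$ and stays there. Since $\mu\le0$ after that point,

$$\chi'\ge\mu+\chi/40,\qquad0\le\chi\le20e^{35/40}<48.$$

Fix a GFC and drop its index. Put $\bar x^k(t)=T_k\,\chi\big((t-t_k)/T_k\big)B^k$. Then

$$\dot{\bar x}^k\ge\mu_kB^k+s_k\bar x^k,\qquad\bar x^k\le12T_kA(s_k)=0.3\,A(s_k)/s_k.\tag{10}$$

Let $\hat x^k\in[0,X]$ attain the maximum that defines $A(s_k)$. From $0\le A(s_k)=s_k\hat x^k-\ell(\hat x^k)$ and convexity, we get

$$\bar x^k\le0.3\,\hat x^k,\qquad\ell(x)\le s_kx\ \text{ for }0\le x\le\hat x^k.$$

At most two of the $\bar x^k$ are nonzero at any time. So $\bar x=\sum_{k<N}\bar x^k$ satisfies $\bar x\le0.6X$ and

$$\ell(\bar x)\le\tfrac12\sum_k\ell(2\bar x^k)\le\sum_ks_k\bar x^k.$$

Together with (9) and (10), this yields $\dot{\bar x}\ge q-h+\ell(\bar x)$.

Wherever $x>\bar x$, we have $x>0$, so (3) gives $\frac d{dt}(x-\bar x)\le a(x-\bar x)$. Gronwall's inequality then gives $x\le\bar x$, which proves claim 1.

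Finally, $\bar x(t_{N+1})=0$ and $q(t_{N+1})=f^N\le h/4$. So $x=0$ and $y\le0$ at $t_{N+1}$. Lemma III.4 keeps $y\le0$ afterwards, which proves claim 2. ∎

**Corollary III.5.1.** *For every network and every set of GFCs in the model of Section II,*

$$\Lambda(w)\le\Omega^*(w)\le\Lambda(40w).$$

*If $40w\in\mathcal R(\Omega)$, then under (3), (5) and $w\le c^0$ the shed-and-repay law rides through $w$, in the sense of Theorem III.5.*

*Proof.* The lower bound is Theorem III.1. For the upper bound, use Theorem III.5 with $\Omega_g=0$, a small $T_0$, and $u=0$ after $t_{N+1}$. The last statement combines the two theorems. ∎

*Remark.* During the rounds, the angle control does not use the dc voltage. Feedback from the dc link, which separates the two classes in [3], is therefore not essential for ride-through in this model. A converter that has borrowed energy does need to bring its output below its nominal limit afterwards, and dc feedback is one way to achieve that.

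### C. A Memoryless Limiter and an Exact Threshold

For moderate overloads, a simpler law can give a better factor and needs no clock:

$$u_i=\Omega'\ \text{ if }y_i>0,\qquad u_i=0\ \text{ if }y_i<0.\tag{11}$$

**Theorem III.6.** *Assume (3) and (5), and let $\kappa>0$ satisfy $w-h\le\kappa aX$. Suppose either that $\kappa\ge1$, or that $h=0$ and the SGs remain at nominal frequency with $\Omega_g=0$. Put*

$$K=(1+\kappa)\frac a{a_0},\qquad T=\frac1a\ln\Big(1+\frac1\kappa\Big).$$

*Suppose $a_0\delta(Kw-h)\le\Omega$, which holds whenever $Kw\in\mathcal R(\Omega)$. Then under (11), $x\le X$ on $[0,T]$. After $T$, no dc voltage decreases as long as $u_j\le\Omega'$ at all SGs.*

*Proof.* That $Kw\in\mathcal R(\Omega)$ implies the hypothesis is Theorem III.1 at $s=a_0$.

Lemma III.4 gives $\dot x\le y_+\le\kappa aXe^{at}$, so $x\le X$ on $[0,T]$. By the same lemma, it remains to prove $y(T)\le0$. In both cases of the theorem, on $[0,T]$,

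$$\Omega_ge^{at}\le2\Omega_g,\qquad e^{-at}h\ge h/K.$$

Let $\nu(t)=\Omega_g(e^{at}-1)/a$. We first show that $y_-\le h+\nu\beta$. On a maximal interval where $y_i<0$, we have $u_i=0$ and $\dot q_i\ge-\beta_i\Omega_g$.

- If the interval starts at $t=0$, then $y_i\ge q_i-h_i\ge-h_i-\beta_i\Omega_gt\ge-h_i-\beta_i\nu$.
- Otherwise it starts with $y_i=0$. Then $\dot y_i\ge ay_i-\beta_i\Omega_g$, which gives $y_i\ge-\beta_i\nu$.

Set $Y=q+ax+\nu\beta$. Then $y\le Y-h$ and $\dot x\le y+y_-\le Y$. With $\hat u=u-\Omega_ge^{at}\mathbf 1_{\mathcal C}$, it follows that $\dot Y\le aY-L\hat u$. Integrating,

$$y\le e^{at}\big(w-h/K-LU\big),\qquad U(t)=\int_0^te^{-at'}\hat u\,dt'.$$

Let $\rho(t)=(1-e^{-at})/a$, so that $\rho(T)=1/(Ka_0)$. By hypothesis there is a $\zeta^0$ with $0\le\zeta^0\le\Omega\rho(T)$ and $L\zeta^0\ge w-h/K$. Put

$$\zeta=\zeta^0-U+\Omega_g\rho\mathbf 1.$$

Then $y\le e^{at}L\zeta$, and $\zeta\ge0$ on $\mathcal G$. Also, $\dot\zeta_i<0$ requires $u_i>0$, and hence $y_i\ge0$. So Lemma III.2 applies.

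Suppose $y_i(T)>0$. By Lemma III.4, $y_i>0$ and $u_i=\Omega'$ on all of $[0,T]$. Thus

$$\zeta_i(T)\le(\Omega-\Omega'+3\Omega_g)\rho(T)\le0.$$

Lemma III.2 now gives $y_i(T)\le0$, a contradiction. ∎

**Corollary III.6.1.** *Let $h=0$ and $\ell_i'(0)=a_0$ for all $i$. Then for every $w\ge0$,*

$$\lim_{\varepsilon\downarrow0}\frac{\Omega^*(\varepsilon w)}{\varepsilon}=a_0\max_i\,(L_{\mathcal{CC}}^{-1}w)_i.$$

*The limit is attained by (11) with the SGs at nominal frequency.*

*Proof.* The maximum principle gives $\delta(w)=\max_i(L_{\mathcal{CC}}^{-1}w)_i$. The lower bound is Theorem III.1 at $s=a_0$. For the upper bound, apply Theorem III.6 to $\varepsilon w$ with $X$ replaced by $\sqrt\varepsilon X$. Then $a\to a_0$ and we may take $\kappa=O(\sqrt\varepsilon)$, so $K\to1$. ∎

### D. Class-A and Class-B GFCs with Fixed Gains

Say that a controller has *gain at most* $\lambda$ if

$$|u(t)|\le\lambda\sup_{0\le t'\le t}e^{a_0(t-t')/2}\big(|q(t')|+a_0x(t')\big).\tag{12}$$

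This covers droop, VSM and matching control started at their set points, as well as their sums. The exponential weight also allows for integral action.

**Theorem III.7.** *Connect one GFC through a susceptance $b$ to an SG held at nominal frequency. If its controller satisfies (12) and $40\lambda b\le a_0$, it cannot keep $0\le x\le X$ for all time after any step $w>2h$.*

*Proof.* Suppose $w>2h$ and $0\le x\le X$ for all time. Let $M(t)=\sup_{t'\le t}e^{-a_0t'/2}|q(t')|$. Integrating (12) in (1) gives

$$M(t)\le w+\frac{M(t)+a_0X}{20}.$$

So $M=\sup_tM(t)$ is finite, and $M\ge w>h$.

By convexity, $\dot x\ge q-h+a_0x$. Since $x$ is bounded,

$$a_0x(t)\le a_0\int_t^\infty e^{-a_0(t'-t)}(h-q)\,dt'\le3Me^{a_0t/2}.\tag{13}$$

Now (12) gives $|u|\le4\lambda Me^{a_0t/2}$, and hence $|q-w|\le\frac M5e^{a_0t/2}$. Therefore $M\le5w/4$. The first inequality of (13) at $t=0$ then gives

$$0\le h-w+2M/5\le h-w/2,$$

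a contradiction. ∎

*Remark.* On the same system, Theorem III.6 with $\kappa=1$ covers every $w\le\min\{aX,\,b\Omega/(2a)\}$, however small $h$ is. So a controller with fixed gain misses the optimum by an unbounded factor. This does not conflict with the input-to-state estimate of [3], which concerns steps below the headroom.

A small $b$ does not require weak lines. Join $n$ identical GFCs and one SG to a hub by lines of susceptance $b_0$. When the GFCs move identically, each sees $b=b_0/(n+1)$.

### E. Remarks on Assumptions

1. *SG frequency.* Condition (5) can be checked for the swing and governor model of [3]. Let SG $j$ have inertia $M_j$, governor gain $d_j$, turbine time constant $\tau_j$ and load step $w_j$. Integrating its swing equation up to the first time the bound could fail shows that (5) holds if, for all $j$,
$$\frac{|w_j|}{a_0}+\frac{(\Omega'+\Omega_g)\sum_lb_{jl}+d_j\Omega_g/\tau_j}{2a_0^2}<M_j\Omega_g.$$
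For any $\Omega_g>0$, this holds once the inertias are large enough. We do not bound the later frequency nadir.

2. *Network and ac limits.* As in [3], power flow is linear and lossless, and the ac current is not limited. Additional constraints can only shrink $\mathcal R(\Omega)$, so Theorem III.1 remains valid under them. Theorem III.5 does not enforce them.

3. *Ideal elements.* The relays switch without delay or noise. The source, or a protective circuit, can remove any surplus at $v_i^*$.

4. *Event time.* The shed-and-repay law treats one step at a known instant. If all units connect to a common connected network of load buses, a step at any load bus gives $w_i>0$ for every $i$. Each GFC can then detect the event locally.

## IV. Results & Discussions

We give two analytical illustrations. No simulations are reported.

*An angle budget.* Theorem III.1 at $s=a_0$ reads $\delta(w-h)\le\Omega/a_0$. The converter of [3] has $C=8$ mF, $v^*=2.44$ kV and $I^{\max}=75$ A. With dc losses neglected, $1/a_0\approx0.26$ s. Suppose bus frequencies must stay within 0.1 Hz of each other. Then no control can save a fleet of such converters if unloading it takes an angle shift above about $9.4^\circ$.

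*Why the memoryless limiter is not enough.* Take two GFCs of the same per-unit design with $h=0$, the second $n$ times as large as the first. Join GFC 1 to GFC 2 by $b_{12}$, and join GFC 2 by $b$ to an SG at nominal frequency. Apply a step $w_1$ at GFC 1 only.

Under (11), Lemma III.4 gives $q_2\le0$, so $q_1\ge w_1-b\Omega t$. Survival therefore requires $w_1\le\sqrt{2b\Omega X_1}$.

Now take $w_1=b\Omega/(2a_0)$ and evaluate (4).

- For $s\le\frac32a_0$, sending the step to the SG gives $\delta\le w_1(1/b+1/b_{12})$.
- For $s>\frac32a_0$ and large $n$, we have $A_2(s)\ge w_1$, so $\delta\le w_1/b_{12}$.
- Once $A_1(s)\ge w_1$, we have $\delta=0$.

Thus $\Lambda\le\Omega$ when $n$ and $b_{12}$ are large, and the shed-and-repay law survives a step of $b\Omega/(80a_0)$. The ratio between the two laws grows without bound with $b$. The reason is that under (11), GFC 2 never lends its capacitor to its neighbor.

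## V. Conclusion

For lossless linear networks with current-limited dc sources, the index $\Lambda$ determines the survivable load steps up to a factor of 40. The factor does not depend on the size or topology of the network, or on the converter parameters. Under (5), an ideal local law with a shared event time attains it and restores all dc voltages within the longest dc-link time constant. Controls with fixed gains attain no such factor. We do not claim that 40 is the best constant, and ac current limits and nonlinear power flow remain to be treated.
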